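# THE SHARP RISK OF LOG SOS-CONCAVE MAXIMUM LIKELIHOOD IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Cytrynbaum and Choe fit densities $\exp(-s)$ by maximum likelihood, where $s$ is an sos-convex polynomial of degree at most $2d$. They adopt sos-convexity for computational reasons. We ask how it changes the number of observations needed. For densities on $\mathbb R^p$, fixed $d\ge2$, all large $p$ and every $n>p$, we show that the worst-case squared Hellinger risk of their estimator over the model has exact order
$$\min\Big\{1,\ \sqrt{p^{d+2}/n},\ p^{2d}/n\Big\}.$$
The threshold for consistency is therefore $p^{d+2}$, although there are of order $p^{2d}$ parameters. Maximum likelihood over all convex polynomials of the same degree needs $p^{2d}$ observations, even for Gaussian data. From degree six on, the tractable constraint is thus polynomially more sample-efficient on log sos-concave data than the constraint it replaces.

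## 1. Introduction and Motivation

Let $X_1,\dots,X_n$ be independent draws from a density $f$ on $\mathbb R^p$. Let $\mathcal C$ be the class of densities $e^{-s}$ with $s$ a convex polynomial of degree at most $2d$, and let $\mathcal S\subset\mathcal C$ be the subclass with $s$ sos-convex. We compare

$$\hat f=\operatorname*{argmax}_{g\in\mathcal S}\sum_{i=1}^n\log g(X_i),\qquad \tilde f=\operatorname*{argmax}_{g\in\mathcal C}\sum_{i=1}^n\log g(X_i).\tag{1}$$

Hu, Cytrynbaum and Choe propose $\hat f$ as a smooth substitute for the log-concave estimator of Cule et al. (2010). They prefer it to $\tilde f$ because sos-convexity is a semidefinite constraint, whereas deciding convexity is NP-hard (Ahmadi et al. 2013). Their statistical analysis fixes the data and lets the degree grow.

We fix the degree and let the dimension grow. A restricted model is then indispensable, since general log-concave estimation requires exponentially many observations (Kim and Samworth 2016; Kur et al. 2019). Our question is whether the choice between the two programs in (1) matters statistically.

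The usual theory suggests that it does not. Both classes are full-dimensional subsets of one exponential family with about $p^{2d}$ parameters. Standard bounds for such families scale as the number of parameters divided by $n$ (Portnoy 1988; Barron and Sheu 1991; Ostrovskii and Bach 2021). For a related family of polynomial potentials with coefficients bounded by $B$, Pabbaraju et al. (2023) bound the asymptotic squared parameter error by $(pB)^{O(d^3)}/n$. None of these bounds distinguishes $\mathcal S$ from $\mathcal C$.

We show that the choice does matter. For fixed $d\ge2$ and large $p$, the worst-case squared Hellinger risks over $f\in\mathcal S$ have the following orders (Theorem 5.1).

| Sample size | $\hat f$ (sos-convex) | $\tilde f$ (convex) |
|---|---|---|
| $p<n\le p^{d+2}$ | $1$ | $1$ |
| $p^{d+2}\le n\le p^{2d}$ | $\sqrt{p^{d+2}/n}$ | $1$ |
| $p^{2d}\le n\le p^{3d-2}$ | $\sqrt{p^{d+2}/n}$ | $p^{2d}/n$ |
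| $n\ge p^{3d-2}$ | $p^{2d}/n$ | $p^{2d}/n$ |

For quartics the two middle ranges collapse. Once $n$ exceeds $p^d$ by a polylogarithmic factor, we also obtain the sharp Kullback–Leibler rate, and an oracle inequality for arbitrary log-concave data.

The upper bound holds because the likelihood controls the trace of a Gram matrix of the fitted potential. This is related to the self-regularizing effect of semidefinite constraints in regression (Slawski et al. 2015).

Most of our work goes into the lower bound. We construct densities whose potential has no curvature across certain subspaces. We show that the estimator must create curvature there in order to fit the noise, and we compute the cost of doing so. The general strategy, showing that noise is fitted better away from the truth than near it, is that of Chatterjee (2014) and Kur et al. (2024) for least squares. Perturbations of $|x|^{2d}$ were used by Blekherman (2009) to compare convex forms with sums of squares. The gap between the two tensor norms used below is familiar from work on random tensors (Bhattiprolu et al. 2017).

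Throughout, $d\ge2$ is fixed and $p\ge p_0(d)$. The positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d$.

## 2. Convexity and SOS-Convexity

For a polynomial $s$, put $H_s(x,y)=y^T\nabla^2s(x)y$. We write $H\succeq H'$ if $H-H'$ is a sum of squares in $(x,y)$.

**Definition 2.1** (SOS-Convexity)**.** *The polynomial $s$ is sos-convex if $H_s\succeq0$. Equivalently, $\nabla^2s=\sum_j b_jb_j^T$ for finitely many vectors $b_j$ of polynomials.*

If $\deg s\le2d$, then $\deg b_j\le d-1$. Taylor's formula gives the following identity, used by Helton and Nie (2010):

$$s(x)-s(z)-\nabla s(z)\cdot(x-z)=\sum_j\int_0^1(1-t)\,\big\langle x-z,\ b_j(z+t(x-z))\big\rangle^2dt.\tag{2.1}$$

Each polynomial squared on the right has degree at most $d$.

We need a supply of sos-convex perturbations. Fix disjoint sets $I_1,\dots,I_{2d}\subset\{1,\dots,p\}$ of size $\lfloor p/(2d)\rfloor$. A *tensor* will be an array $T$ indexed by $I_1\times\dots\times I_{2d}$, and we write
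$$T(x)=\sum T_{i_1\dots i_{2d}}\,x_{i_1}\cdots x_{i_{2d}}.$$
We use three norms:

- $\|T\|_2$ is the Euclidean norm of the array.
- $\|T\|_{\rm inj}$ is the maximum of the associated multilinear form over unit vectors.
- $\|T\|_\flat$ is the largest operator norm of a matrix obtained by using $d$ of the indices for rows and the other $d$ for columns.

Note that $\|T\|_2\le p^{d/2}\|T\|_\flat$. Put $u_*=(2d)^{-1/d}$ and

$$r_T=p^{1-d}\Big(|x|^{2d}-\frac{T(x)}{2d}\Big),\qquad w_{T,a}=p\Big(\frac{|x|^2}p-a\Big)^d-\frac{p^{1-d}\,T(x)}{4d}.$$

**Lemma 2.2.** *Let $0\le a\lesssim1$.*

*(i) If $\|T\|_\flat\le1$, then $r_T$ is sos-convex and $H_{w_{T,a}}\succeq-C|y|^2$.*

*(ii) If $\|T\|_{\rm inj}\le1$, then $r_T$ is convex and $H_{w_{T,a}}\ge-C|y|^2$.*

*(iii) On $\mathbb R^k$, with $u=|x|^2/k$ and $0\le t\le c$, the polynomial $s=k\big(u^d-t(u_*-u)^d\big)$ satisfies $H_s\succeq ct|y|^2$.*

*Proof.* For a univariate polynomial $\Phi$, the Hessian form of $k\Phi(u)$ is
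$$2\Phi'(u)|y|^2+4\Phi''(u)\langle x,y\rangle^2/k.$$
Split $\Phi''=\alpha-\beta$ according to the signs of its coefficients. Since $|x|^2|y|^2\succeq\langle x,y\rangle^2$,

$$H_{k\Phi(u)}\succeq\big(2\Phi'(u)-4u\beta(u)\big)|y|^2.\tag{2.2}$$

A polynomial nonnegative on $[0,\infty)$ has the form $\sigma_0(u)+u\sigma_1(u)$ with $\sigma_0,\sigma_1$ sums of squares. So any polynomial lower bound for the bracket on $[0,\infty)$ may be substituted in (2.2).

In (iii), $\beta$ has degree at most $d-2$ and coefficients $O(t)$. The bracket is therefore at least
$$2du^{d-1}+t\big(2du_*^{d-1}-C(u+u^{d-1})\big).$$
This is at least $tdu_*^{d-1}$ when $u$ is below a small constant. For larger $u$ the same bound holds if $t$ is small, since the first term absorbs the negative ones.

For $\Phi=(u-a)^d$ and $k=p$, the bracket is $2du^{d-1}$ plus lower-order terms with bounded coefficients. Hence it is at least $du^{d-1}-C$. For $\Phi=u^d$ it equals $2du^{d-1}$.

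Finally, $H_T$ is a sum of fewer than $4d^2$ terms, each having $y$ in two slots of $T$ and $x$ in the others. Choose a row–column splitting that separates those two slots. The term becomes a quadratic form in $y\otimes x^{\otimes(d-1)}$ whose matrix has norm at most $\|T\|_\flat$. Thus
$$4d^2\|T\|_\flat\,|x|^{2d-2}|y|^2\succeq H_T.$$
The same inequality holds pointwise with $\|T\|_{\rm inj}$. Parts (i) and (ii) follow. □

## 3. The Maximum Likelihood Problem

Write $P$ for expectation under $f$ and $P_n$ for the sample average. We use $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathrm{KL}(f,g)=\int f\log(f/g)$, so that $h^2\le\mathrm{KL}$. Standard deviation is denoted by $\operatorname{sd}$.

**Theorem 3.1** (Carbery and Wright 2001)**.** *Let $X$ be a log-concave random vector in any dimension, and let $r$ be a polynomial map of degree at most $k$ into a normed space. For $m\ge1$,*
$$\big(\mathbb E\|r(X)\|^m\big)^{1/m}\le C_k\,m^k\,\mathbb E\|r(X)\|.$$

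By the Paley–Zygmund inequality, $\|r(X)\|^2\ge\frac12\mathbb E\|r(X)\|^2$ with probability bounded below in terms of $k$.

The next lemma parallels the optimality conditions for log-concave projections in Dümbgen et al. (2011).

**Lemma 3.2** (Optimality)**.** *Let $Q$ be a law with finite moments that is not supported in a hyperplane. In each of $\mathcal S$ and $\mathcal C$, a unique $g=e^{-s}$ minimizes $Qs$. It satisfies*

$$Qs-\min s\le p,\qquad \mathbb E_g\,r\le Qr\tag{3.1}$$

*for every sos-convex, respectively convex, $r$ of degree at most $2d$.*

*Proof.* Minimize the strictly convex, lower semicontinuous functional $Qs+\int e^{-s}$ over the relevant closed cone.

We check that its sublevel sets are bounded. Otherwise, normalizing an unbounded sequence in such a set gives a nonzero convex limit $s_\infty$. If $s_\infty$ were negative somewhere, the integral would grow exponentially in the norm along the sequence, while $Qs$ changes at most linearly. So $s_\infty\ge0$. Also $Qs_\infty\le0$. Then $s_\infty$ vanishes on the convex hull of the support, and hence everywhere, a contradiction.

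At the minimizer, variation along constants gives $\int e^{-s}=1$. Variation along $r$ gives $\mathbb E_gr\le Qr$, and rescaling gives $\mathbb E_gs=Qs$. If $z$ minimizes $s$, convexity and integration by parts yield
$$\mathbb E_gs-s(z)\le\mathbb E_g\big[(X-z)\cdot\nabla s(X)\big]=p.\qquad\square$$

In particular, both estimators exist almost surely for $n>p$. We write $\hat f=e^{-\hat s}$.

Our second lemma uses a standard self-concordance argument, as in Bubeck and Eldan (2015).

**Lemma 3.3** (Local comparison)**.** *Let $f,g\in\mathcal C$, in any dimension, and put $v=\log(f/g)$ and $\sigma=\operatorname{sd}_f(v)$.*

*(i) We have $h^2(f,g)\gtrsim\min\{1,\sigma^2\}$.*

*(ii) There is $c_0>0$ such that, if $\sigma\le c_0$, then $\mathrm{KL}(f,g)\asymp\sigma^2$, and every polynomial $r$ of degree at most $2d$ satisfies*
$$\operatorname{sd}_g(r)\asymp\operatorname{sd}_f(r),\qquad|\mathbb E_gr-\mathbb E_fr|\lesssim\sigma\operatorname{sd}_f(r).$$

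*Consequently $h^2(f,g)\asymp\min\{1,\mathrm{KL}(f,g)\}$.*

*Proof.* We have $h^2=\mathbb E_f(1-e^{-v/2})^2\gtrsim\mathbb E_f\min\{1,v^2\}$. Paley–Zygmund gives (i).

For $0\le t\le1$, the density proportional to $fe^{-tv}$ is log-concave. Let $\sigma_t$ be the standard deviation of $v$ under it. Since $\frac d{dt}\mathbb E_tr=-\operatorname{Cov}_t(r,v)$, Theorem 3.1 gives
$$\Big|\frac d{dt}\operatorname{Var}_t(r)\Big|\lesssim\sigma_t\operatorname{Var}_t(r).$$
Taking $r=v$ shows that $\sigma_t\asymp\sigma$ on $[0,1]$ when $\sigma\le c_0$. Both assertions about general $r$ follow by integration. Lastly, $\mathrm{KL}(f,g)=\int_0^1(1-t)\sigma_t^2\,dt$. □

When $f\in\mathcal C$ is the true density, define the *gain* of $g\in\mathcal C$ and the noise level by
$$G(g)=P_n\log(g/f),\qquad \rho=\sup\{|(P_n-P)r|:\ \deg r\le2d,\ \operatorname{sd}_f(r)\le1\}.$$
Expanding in an orthonormal basis gives $\mathbb E\rho^2\lesssim p^{2d}/n$. With $v$ and $\sigma$ as in Lemma 3.3,

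$$G(g)=(P-P_n)v-\mathrm{KL}(f,g)\le\rho\sigma-\mathrm{KL}(f,g).\tag{3.2}$$

## 4. Estimator Properties and Convergence

Set
$$\delta=\sqrt{p^d/n},\qquad W=p\delta=\sqrt{p^{d+2}/n}.$$
Several statements require, for a sufficiently large $C$, that

$$n>p,\qquad n\ge Cp^d(\log n)^{4d}.\tag{4.1}$$

This holds whenever $n\ge p^{d+1}$.

**Theorem 4.1** (Tikhomirov 2018, Corollary 2)**.** *Let $Z_1,\dots,Z_n$ be i.i.d., centered and isotropic in $\mathbb R^N$, with $n\ge2N$. Suppose $\mathbb E\langle Z_1,e\rangle^8\le B$ for all unit vectors $e$. With probability at least $1-1/N$,*
$$\Big\|\frac1n\sum_i Z_iZ_i^T-I\Big\|\le C_B\Big(\frac{\max_i|Z_i|^2}n+\sqrt{\frac Nn}\Big).$$

**Lemma 4.2.** *Let $f$ be log-concave and assume (4.1). Let $\mathcal V$ be an $N$-dimensional space of polynomials of degree at most $d$. With probability at least $1-2/N$,*
$$|(P_n-P)(\varphi\psi)|\lesssim\sqrt{N/n}\ \|\varphi\|_{L^2(P)}\|\psi\|_{L^2(P)}\qquad\text{for all }\varphi,\psi\in\mathcal V.$$

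*Proof.* Let $Z_i$ be an orthonormal basis of $\mathcal V$ evaluated at $X_i$, multiplied by an independent random sign. Theorem 3.1 gives the eighth-moment condition. Used with $m=2\log n$, it also gives $\max_i|Z_i|^2\lesssim N(\log n)^{2d}$ with probability at least $1-1/n$. Apply Theorem 4.1, noting that $N\lesssim p^d$. □

**Proposition 4.3** (Oracle inequality)**.** *Let $f$ be any log-concave density and assume (4.1). With probability at least $1-Cp^{-d}$,*

$$P\hat s-\min\hat s\le2p,\qquad \mathrm{KL}(f,\hat f)\le\min_{g\in\mathcal S}\mathrm{KL}(f,g)+CW.\tag{4.2}$$

*Proof.* By (2.1) at a minimizer, $r=\hat s-\min\hat s$ is a positive combination of squares of polynomials of degree at most $d$. Lemma 4.2, applied to the space of all such polynomials, gives $(P-P_n)r\le C\delta\,Pr$. Lemma 3.2 gives $P_nr\le p$. Hence $Pr\le2p$ and $(P-P_n)\hat s\lesssim W$.

Let $e^{-s^*}$ minimize $\mathrm{KL}(f,\cdot)$ over $\mathcal S$. Lemma 3.2 and Theorem 3.1 give $\operatorname{sd}_f(s^*)\lesssim p$. By Chebyshev's inequality, $(P_n-P)s^*\le W$ with probability at least $1-Cp^{-d}$. Since $P_n\hat s\le P_ns^*$, we obtain $P\hat s\le Ps^*+CW$. □

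We also record the usual parametric bound.

**Proposition 4.4.** *If $f\in\mathcal S$ and $\rho\le c$, then $\mathrm{KL}(f,\hat f)\lesssim\rho^2$. In particular, $\mathbb Eh^2(f,\hat f)\lesssim p^{2d}/n$ for every $n>p$. The same statements hold for $\tilde f$ when $f\in\mathcal C$.*

*Proof.* The gain is concave along the path of densities proportional to $f^{1-t}\hat f^{\,t}$. It is nonnegative at both ends, and so along the whole path. At a point of the path with $\sigma\le c_0$, (3.2) and Lemma 3.3 give $\sigma\lesssim\rho$. For small $\rho$ the path therefore never reaches $\sigma=c_0$, and the bound holds at its endpoint. When $\rho>c$, use $h^2\le2$. The argument for $\tilde f$ is identical. □

## 5. Statistical Properties of the Two Estimators

Let $\gamma$ be the standard Gaussian density on $\mathbb R^p$, and put $R=\min\{W,\ p^{2d}/n\}$.

**Theorem 5.1.** *Fix $d\ge2$, and let $p\ge p_0(d)$ and $n>p$.*

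*(i) The Hellinger risk of the sos-convex estimator satisfies*
$$\sup_{f\in\mathcal S}\mathbb E_f\,h^2(f,\hat f)\asymp\min\{1,R\}.$$

*(ii) Assume (4.1). For every $f\in\mathcal S$, we have $\mathrm{KL}(f,\hat f)\lesssim R$ with probability at least $0.9$. For some $f\in\mathcal S$ depending on $n$, we have $\mathrm{KL}(f,\hat f)\gtrsim R$ with probability at least $c$.*

*(iii) The convex estimator satisfies*
$$\mathbb E_\gamma\, h^2(\gamma,\tilde f)\asymp\sup_{f\in\mathcal C}\mathbb E_f\,h^2(f,\tilde f)\asymp\min\{1,p^{2d}/n\}.$$

*(iv) The minimax squared Hellinger risk over $\mathcal C$ has order $\min\{1,p^{2d}/n\}$. Over $\mathcal S$ it is at least $c\min\{p^{2-d},p^{2d}/n\}$.*

*Proof.* The upper bounds follow from Section 4, as follows.

For (i), the bound is trivial when $n<p^{d+1}$. Otherwise Proposition 4.3 bounds the risk by $C(W+p^{-d})$. This is $O(W)$ for $n\le p^{3d-2}$. For larger $n$ we have $R=p^{2d}/n$, and Proposition 4.4 applies.

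For (ii), use Proposition 4.3 when $n\le Cp^{3d-2}$. Otherwise use Proposition 4.4 with Markov's inequality. Proposition 4.4 also gives the upper bounds in (iii) and (iv).

The main task is the lower bound of order $W$. In Section 5.1 we define a true density and a measure $\Lambda$ of curvature that vanishes at it. We then prove the chain
$$G(\hat f)\gtrsim W\quad\Longrightarrow\quad\Lambda(\hat s)\gtrsim p\quad\Longrightarrow\quad\mathrm{KL}(f,\hat f)\gtrsim W.$$

### 5.1. The Block Densities

Given an integer $1\le q\le p$, partition the coordinates into blocks $B$ with $q\le|B|<2q$. Put
$$u_B=\frac{|x_B|^2}{|B|},\qquad s_0=\sum_B|B|\,u_B^d+\text{const},\qquad f_0=e^{-s_0},\qquad V=pq^{1-d}.$$
By Lemma 2.2, $f_0\in\mathcal S$. Note that $p^{2-d}\le V\le p$.

For a convex polynomial $s$, define
$$\Lambda(s)=\sum_B\mathbb E_{f_0}\big[(\Delta_Bs)(0_B,X_{-B})\big].$$
Here $\Delta_B$ is the Laplacian in block $B$, evaluated with that block set to zero. Every summand is nonnegative, and $\Lambda(s_0)=0$.

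**Radial fluctuations.** Under $f_0$ the blocks are independent, and $|B|u_B^d$ has the Gamma law with shape $|B|/(2d)$. Put $Y_B=\sqrt{|B|}\,(u_B-u_*)$. Since $|u-u_*|\lesssim|u^d-u_*^d|$, each moment of $Y_B$ is bounded uniformly in $|B|$. As $|B|\to\infty$, $Y_B$ converges in law to a nondegenerate normal variable.

It follows that the Gram matrices of $1,Y_B,\dots,Y_B^d$ are uniformly nonsingular. Expand a polynomial $Q(u_B)$ of degree at most $d$ in powers of $Y_B$. By Theorem 3.1, its coefficients are $O(\mathbb E|Q(u_B)|)$. Differentiating at $u_B=0$ gives

$$|Q'(0)|\lesssim q^{d/2}\,\mathbb E_{f_0}|Q(u_B)|.\tag{5.1}$$

**Adding curvature.** Let
$$v_0=-\sum_B|B|(u_*-u_B)^d,\qquad f_t\propto f_0e^{-tv_0}\quad(0\le t\le c).$$
Each summand of $v_0$ has standard deviation $O(q^{1-d/2})$, so Lemma 3.3 applies separately in each block. Using the subscript $t$ for $f_t$, we obtain

$$\operatorname{sd}_t(v_0)\lesssim\sqrt V,\quad \mathrm{KL}(f_0,f_t)\lesssim t^2V,\quad\operatorname{sd}_t(u_B)\lesssim q^{-1/2},\quad|\mathbb E_tu_B-\mathbb E_0u_B|\lesssim q^{(1-d)/2}.\tag{5.2}$$

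**Monomials.** The densities $f_t$ and $\gamma$ are log-concave and invariant under coordinate sign changes. Their coordinate variances have order one.

Under any of them, a monomial $x_S=\prod_{i\in S}x_i$ with $|S|\le2d$ is orthogonal to every other monomial of degree at most $|S|$. Also $\mathbb Ex_S^2\asymp1$. The upper bound follows from Hölder's inequality. For the lower bound, the one-dimensional marginals have bounded densities, so all the factors exceed $c$ in absolute value with probability at least $1/2$.

Under these densities, $u=|x|^2/p$ has standard deviation $O(p^{-1/2})$. Expand $(u-a)^d$ about $\mathbb Eu$ and use Theorem 3.1. For $0\le a\lesssim1$ this gives

$$\operatorname{sd}(w_{T,a})\lesssim p^{1-d/2}+\sqrt p\,|\mathbb Eu-a|+p^{1-d}\|T\|_2.\tag{5.3}$$

### 5.2. Fitting the Noise

Let the data come from $f_0$ or $\gamma$. Let $M$ be the tensor with entries $P_n(x_{i_1}\cdots x_{i_{2d}})$, so that $P_nT=\langle T,M\rangle$ and $PT=0$.

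We have $\mathbb E\|M\|_2^2\asymp p^{2d}/n$. The joint law of the sample is log-concave. Theorem 3.1 and Paley–Zygmund therefore show that, with probability at least $c$,

$$\|M\|_2^2\gtrsim p^{2d}/n.\tag{5.4}$$

Assume (4.1). Lemma 4.2 and the orthogonality of monomials give $\|M\|_\flat\lesssim\delta$ with probability $1-O(p^{-d})$. Take $T=M/\|M\|_\flat$. With probability at least $c$,

$$\|T\|_\flat=1,\qquad p^{1-d}P_nT\gtrsim\frac{p^{d+1}}{n\delta}=W.\tag{5.5}$$

**Lemma 5.2.** *Assume (4.1). If $f=f_0$, then with probability at least $c$,*
$$G(\hat f)\gtrsim\min\{W,\ W^2/V\}.$$
*The same holds for $f=\gamma$, with $V=p^{2-d}$.*

*Proof.* First let $f=f_0$. Fix a small deterministic $t>0$. Put $a=\mathbb E_tu$ and $w=w_{T,a}$, with $T$ as in (5.5). By Lemma 2.2(i) and (iii), the density
$$g\propto f_t\,e^{-\kappa tw}$$
belongs to $\mathcal S$ for a small constant $\kappa$.

**Cost.** Equations (5.2) and (5.3) give $\operatorname{sd}_\tau(w)\lesssim\sqrt V$ for $0\le\tau\le t$. They also give $\operatorname{sd}_t(w)\lesssim p^{1-d/2}\le1$. We have the identity
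$$\mathrm{KL}(f_0,g)=\mathrm{KL}(f_0,f_t)+\mathrm{KL}(f_t,g)+\kappa t(\mathbb E_0w-\mathbb E_tw).$$
The first term is $O(t^2V)$ by (5.2), and so is the second by Lemma 3.3. The third is also $O(t^2V)$, because
$$\mathbb E_0w-\mathbb E_tw=\int_0^t\operatorname{Cov}_\tau(w,v_0)\,d\tau.$$

**Gain.** By (3.2),
$$G(g)\ge t\,(P-P_n)(v_0+\kappa w)-Ct^2V.$$
The tensor part of $w$ contributes at least $ctW$, by (5.5). The rest of $v_0+\kappa w$ is a deterministic polynomial of variance $O(V)$. Its contribution has standard deviation $O(t\sqrt{p/n})=O(tWp^{-(d+1)/2})$, and is negligible with probability tending to one as $p\to\infty$. Therefore
$$G(\hat f)\ge G(g)\ge ctW-Ct^2V.$$
Choose $t$ to be a small multiple of $\min\{1,W/V\}$.

For $f=\gamma$, take $g\propto\gamma\exp(-\kappa tw_{T,1})$, which lies in $\mathcal S$ by Lemma 2.2(i). Equation (5.3) and Lemma 3.3 give $\mathrm{KL}(\gamma,g)\lesssim t^2p^{2-d}$, and the same calculation applies. □

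### 5.3. Fitting the Noise Requires Curvature

**Lemma 5.3.** *Assume (4.1) and let $f=f_0$. With probability at least $1-C/p$,*
$$G(\hat f)\lesssim W\Big(\sqrt{q/p}+\sqrt{\Lambda(\hat s)/p}\Big).$$

*Proof.* Call a monomial *transversal* if it is a product of $d$ variables from $d$ different blocks. Let $\mathcal V$ be the span of all other monomials of degree at most $d$. Then
$$p\le\dim\mathcal V\lesssim p^{d-1}q,$$
and $\mathcal V$ is orthogonal to the transversal monomials.

We work on the event where (4.2) holds and Lemma 4.2 holds both for $\mathcal V$ and for all polynomials of degree at most $d$. Norms in this proof are those of $L^2(P)$.

Write $\nabla^2\hat s=\sum_jb_jb_j^T$ and $\varphi_{j,t}(x)=\langle x,b_j(tx)\rangle$. By (2.1),
$$D:=\hat s-\hat s(0)-\nabla\hat s(0)\cdot x=\sum_j\int_0^1(1-t)\varphi_{j,t}^2\,dt.$$
Since $P$ is centered, $PD=P\hat s-\hat s(0)\le2p$. Decompose
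$$\varphi_{j,t}=\varphi'_{j,t}+\varphi''_{j,t},$$
where $\varphi'_{j,t}\in\mathcal V$ and $\varphi''_{j,t}$ is the transversal part.

**The transversal part.** Let $[x_S]b$ denote the coefficient of $x_S$ in $b$, and let $b_{j,i}$ be the $i$th component of $b_j$. For transversal $x_S$,
$$[x_S]\varphi_{j,t}=t^{d-1}\sum_{i\in S}[x_{S\setminus i}]\,b_{j,i}.$$
The monomial $x_{S\setminus i}$ has no variable in the block containing $i$. Its coefficient is therefore unchanged when that block is set to zero. Since $\deg b_{j,i}\le d-1$, Cauchy–Schwarz and Bessel's inequality give

$$\sum_j\|\varphi''_{j,t}\|^2\lesssim\sum_j\sum_B\sum_{i\in B}\mathbb E_{f_0}\,b_{j,i}(0_B,X_{-B})^2=\Lambda(\hat s).\tag{5.6}$$

**Empirical error.** For each $\varphi=\varphi_{j,t}$, the two applications of Lemma 4.2 give
$$|(P-P_n)\varphi^2|\lesssim\delta\sqrt{q/p}\,\|\varphi\|^2+\delta\,\|\varphi\|\,\|\varphi''\|.$$
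Sum over $j$ and integrate against $(1-t)\,dt$. By Cauchy–Schwarz and (5.6),
$$|(P-P_n)D|\lesssim W\sqrt{q/p}+\delta\sqrt{p\,\Lambda(\hat s)}.$$

The affine function $\hat s-\min\hat s-D$ has $L^1(P)$ norm at most $4p$, and so has $L^2(P)$ norm $O(p)$. Both it and the constant $1$ lie in $\mathcal V$. Its empirical error is therefore $O(W\sqrt{q/p})$.

Lastly, $\operatorname{sd}_{f_0}(s_0)\lesssim p$. Hence $|(P_n-P)s_0|\le W\sqrt{q/p}$ with probability $1-O(1/p)$. The lemma follows from $G(\hat f)\le(P-P_n)(\hat s-s_0)$. □

### 5.4. The Cost of Curvature

**Lemma 5.4.** *Let $f=f_0$. If $g=e^{-s}\in\mathcal C$ and $Ps-s(0)\le2p$, then*
$$\mathrm{KL}(f_0,g)\gtrsim V\,\big(\Lambda(s)/p\big)^2.$$

*Proof.* Average $s$ over orthogonal transformations of each block. The result $\bar s$ is a polynomial of total degree at most $d$ in the variables $u_B$.

On univariate polynomials of degree at most $d$, define the functionals
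$$E_BQ=\mathbb E_{f_0}Q(u_B),\qquad L_BQ=(\mathbb E_{f_0}u_B)\,Q'(0).$$
Applying one functional in each variable, put
$$F(\tau)=\Big[\bigotimes_B(E_B+\tau L_B)\Big]\bar s.$$
Then $F(0)=Ps$. The Laplacian of $Q(u_B)$ at $x_B=0$ is $2Q'(0)$, and $\mathbb E_{f_0}u_B\asymp1$. Hence $F'(0)\asymp\Lambda(s)$. We bound $F$ from both sides.

**Upper bound, by convexity.** Let $E_B^{(l)}Q=\mathbb E_{f_0}Q(lu_B/d)$ for $0\le l\le d$. The number $L_BQ$ is the derivative at $z=0$ of the polynomial $z\mapsto\mathbb E_{f_0}Q(zu_B)$. By interpolation,
$$L_B=\sum_{l=0}^d\lambda_lE_B^{(l)},\qquad\sum_l\lambda_l=0,$$
where $\lambda=(\lambda_l)$ depends only on $d$. Thus $F(\tau)=\Psi(\tau\lambda)$, where
$$\Psi(\theta)=\Big[\bigotimes_B\Big(E_B+\sum_l\theta_l\,(E_B^{(l)}-E_B)\Big)\Big]\bar s.$$
Each monomial of $\bar s$ involves at most $d$ blocks, and $E_B^{(l)}-E_B$ annihilates constants. So $\Psi$ has degree at most $d$ in its $d+1$ variables.

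Suppose that $\theta_l\ge0$ and $\sum_l\theta_l\le1$. Then $\Psi(\theta)=\mathbb Es(X')$, where $X'$ is obtained from $X\sim f_0$ by treating the blocks independently. Each block is multiplied by $\sqrt{l/d}$ with probability $\theta_l$, and is otherwise left unchanged.

The vector $X'$ is centered. Given the multipliers, it is a fixed convex combination of sign changes of $X$. Convexity and symmetry give
$$s(0)\le\Psi(\theta)\le Ps.$$
Thus $\Psi$ oscillates by at most $2p$ on a fixed simplex, and its nonconstant coefficients are $O(p)$. It follows that $\Lambda(s)\lesssim p$ and

$$F(\tau)\le Ps+\tau F'(0)+Cp\tau^2\qquad(|\tau|\le1).\tag{5.7}$$

**Lower bound, by normalization.** By (5.1) and the Hahn–Banach theorem, there are functions $\psi_B$ with
$$|\psi_B|\lesssim q^{d/2},\qquad L_BQ=\mathbb E_{f_0}[\psi_B(u_B)Q(u_B)].$$
In particular, $\psi_B(u_B)$ has mean zero. For $|\tau|\le cq^{-d/2}$,
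$$\nu=f_0\prod_B\big(1+\tau\psi_B(u_B)\big)$$
is a probability density, and $\mathbb E_\nu s=F(\tau)$. Since $L_B(u^d)=0$, we also have $\mathbb E_\nu s_0=Ps_0$.

Bound the divergence of $\nu$ from $f_0$ in each block by the chi-squared divergence. There are at most $p/q$ blocks, so

$$F(\tau)-Ps_0=\mathrm{KL}(\nu,g)-\mathrm{KL}(\nu,f_0)\ge-Cpq^{d-1}\tau^2.\tag{5.8}$$

Together, (5.7) and (5.8) give
$$\mathrm{KL}(f_0,g)=Ps-Ps_0\ge-\tau F'(0)-Cpq^{d-1}\tau^2.$$
Take $\tau=-c\,q^{1-d}\Lambda(s)/p$ with $c$ small. This is admissible because $\Lambda(s)\lesssim p$ and $d\ge2$, and it gives the claim. □

### 5.5. The Lower Bound for Large Samples

Assume (4.1), so that $W\le p$. Let $C_1$ be a large constant.

**The case $W\ge C_1p^{2-d}$.** Take $f=f_0$ with
$$q=\big\lceil(p/W)^{1/(d-1)}\big\rceil.$$
Then $V\asymp W$ and $q/p\le2C_1^{-1/(d-1)}$. With probability at least $c$, Lemmas 5.2 and 5.3 and the bound (4.2) all hold. On that event,
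$$1\lesssim\sqrt{q/p}+\sqrt{\Lambda(\hat s)/p},$$
with a constant independent of $C_1$. For large $C_1$ this forces $\Lambda(\hat s)\gtrsim p$. Lemma 5.4 then gives $\mathrm{KL}(f_0,\hat f)\gtrsim W\ge R$.

**The case $W<C_1p^{2-d}$.** Take $f=\gamma$. Here
$$p^{2d}/n=W^2p^{d-2}\lesssim W\lesssim1.$$
By Lemma 5.2 and Markov's inequality, with probability at least $c$ we have both $G(\hat f)\gtrsim p^{2d}/n$ and $\rho\lesssim p^d/\sqrt n$. Equation (3.2) gives $\sigma\gtrsim p^d/\sqrt n$. By Lemma 3.3,
$$\mathrm{KL}(\gamma,\hat f)\ge h^2(\gamma,\hat f)\gtrsim p^{2d}/n\ge R.$$

This proves (ii). By the last assertion of Lemma 3.3, it also proves (i) for $n\ge p^{d+1}$.

### 5.6. The Convex Estimator

Let $f=\gamma$ and $n\ge p^{2d-1}$. We first show that

$$\mathbb E\|M\|_{\rm inj}\lesssim\sqrt{p/n}.\tag{5.9}$$

At fixed unit vectors, the multilinear form of $nM$ equals $\sum_{i\le n}\prod_{j\le2d}Z_{ij}$, with independent standard normal $Z_{ij}$. Given the columns $j\ge2$, this variable is normal. By Hölder's inequality, its conditional standard deviation is at most
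$$\prod_{j\ge2}\|Z_{\cdot j}\|_{\ell_{4d-2}}.$$
Each factor is a 1-Lipschitz function of its column. By Gaussian concentration, its $L^p$ norm is
$$O\big(n^{1/(4d-2)}+\sqrt p\big)=O\big(n^{1/(4d-2)}\big).$$
The original sum therefore has $L^p$ norm $O(\sqrt{pn})$. The injective norm is at most twice the maximum over a product of $1/(4d)$-nets, which has at most $e^{Cp}$ points. This proves (5.9).

Put $T=p^{d-1}M/\|M\|_2$. By (5.4) and (5.9), with probability at least $c$,

$$\|T\|_{\rm inj}\le1,\qquad\|T\|_2=p^{d-1},\qquad p^{1-d}P_nT\gtrsim\rho_0:=p^d/\sqrt n.\tag{5.10}$$

For small $t$, the density $g\propto\gamma\exp(-tw_{T,1})$ lies in $\mathcal C$ by Lemma 2.2(ii). Equation (5.3) and Lemma 3.3 give $\mathrm{KL}(\gamma,g)\lesssim t^2$. The radial part of $w_{T,1}$ has empirical error of order at most $n^{-1/2}$, which is negligible beside $\rho_0$. Thus
$$G(\tilde f)\ge ct\rho_0-Ct^2,$$
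and optimizing gives $G(\tilde f)\gtrsim\min\{\rho_0,\rho_0^2\}$.

By Markov's inequality we may also assume $\rho\lesssim\rho_0$, on an event that still has probability at least $c$. Now (3.2) gives $\sigma\gtrsim\min\{1,\rho_0\}$. Lemma 3.3 proves (iii) in this range.

### 5.7. Small Samples

We treat both estimators together, with $f=\gamma$.

- For $\hat f$, put $n_1=p^{d+1}$ and $\mathcal T=\{T:\|T\|_\flat\le1\}$.
- For $\tilde f$, put $n_1=p^{2d-1}$ and $\mathcal T=\{T:\|T\|_{\rm inj}\le1,\ \|T\|_2\le p^{d-1}\}$.

The quantity
$$A_n=\max_{T\in\mathcal T}\,p^{1-d}P_nT$$
is a norm of the sample mean $M$. Averaging over subsamples shows that $\mathbb EA_n$ is nonincreasing in $n$. Equations (5.5) and (5.10) give $\mathbb EA_{n_1}\gtrsim\sqrt p$ in the respective cases. For $p<n\le n_1$, Theorem 3.1 and Paley–Zygmund then give $A_n\gtrsim\sqrt p$ with probability at least $c$.

Let $T$ attain the maximum, and let $g$ be the estimator in question. The calculation leading to (5.3) gives $\operatorname{sd}_\gamma(r_T)\lesssim\sqrt p$. The radial part of $r_T$ has empirical error with standard deviation $O(\sqrt{p/n})=O(1)$. Lemma 2.2 and (3.1) therefore give, with probability at least $c$,
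$$Pr_T-\mathbb E_gr_T\ge(P-P_n)r_T\gtrsim\sqrt p.$$
By Lemma 3.3(ii), this requires $\sigma\gtrsim1$. Hence $h^2(\gamma,g)\gtrsim1$, which completes (i) and (iii).

### 5.8. Minimax Bounds

Consider tensors $\xi$ with entries $\pm1$. Hoeffding's inequality and a net argument show that at least half of them satisfy
$$\|\xi\|_{\rm inj}\lesssim\sqrt p,\qquad\|\xi\|_\flat\lesssim p^{d/2}.$$
A greedy packing selects $\exp(cp^{2d})$ of these, any two differing in at least a quarter of their entries.

For $0<\varepsilon\le1$ and a small constant $\kappa$, put
$$f_\xi\propto\gamma\exp(-\kappa\,w_{\varepsilon\xi/p,\,1}).$$
By Lemma 2.2, these densities lie in $\mathcal C$. They lie in $\mathcal S$ if $\varepsilon\le cp^{1-d/2}$.

By (5.3) and Lemma 3.3, standard deviations of polynomials of degree at most $2d$ under $f_\xi$ are comparable to those under $\gamma$. For distinct members of the packing, $\log(f_\xi/f_{\xi'})$ thus has standard deviation of order $\kappa\varepsilon$. A second application of Lemma 3.3 gives
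$$h^2(f_\xi,f_{\xi'})\asymp\mathrm{KL}(f_\xi,f_{\xi'})\asymp\varepsilon^2.$$
Fano's inequality bounds the minimax risk below by $c\varepsilon^2$ whenever $n\varepsilon^2\le cp^{2d}$. Taking the largest permitted $\varepsilon$ proves (iv), and completes the proof of Theorem 5.1. □

## 6. Conclusion

At fixed degree $2d$ and in high dimension, the log sos-concave estimator is uniformly Hellinger consistent over its model exactly when $n/p^{d+2}\to\infty$. With ordinary convexity in its place, the condition becomes $n/p^{2d}\to\infty$. The two worst-case risks come back to the same order only at $n\asymp p^{3d-2}$.

Theorem 5.1 also shows that $\hat f$ is minimax optimal over $\mathcal S$ for quartics at every $n>p$, and in every fixed degree once $n\ge p^{3d-2}$. In the remaining range, the sharp rate is a statement about $\hat f$, and we do not claim that it is minimax.

The density attaining the middle rate depends on $n$ through its block size. For Gaussian data, our bounds only place the consistency threshold of $\hat f$ between $p^{d+1}$ and $p^{d+2}$. All results concern exact maximizers with support $\mathbb R^p$, and we have not tracked how the constants depend on $d$.
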